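# How Many Bits Can We Hide? First-Order Watermarking Capacity under Unknown Local Transformations and Faint Blur

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov et al. (2025) estimate watermarking capacity by counting the images in a PSNR ball that stay distinct after a known linear transformation and rounding. In deployment, the extractor does not know the cover and neither side knows the transformation. We determine the capacity in this setting for large single-channel images, to first order in the bit depth, assuming that the attack includes an unknown but arbitrarily faint blur. The result covers families of local linear transformations with few parameters and a well-defined rank density $\beta$, including rotation, rescaling and smooth non-rigid warps. Suppose the PSNR budget is worth $b$ bit planes, the covers have $u$ planes of arbitrary texture, and cropping keeps a fraction $\alpha$ of the image. Then the capacity is $\alpha\,[\,b-(1-\beta)\max(u,b)\,]_+$ bits per pixel, to first order. For rotations by whole degrees, with bilinear or nearest-neighbour interpolation, $\beta=2(\sqrt2-1)$. The converse holds for all embedders and extractors. It rests on a new projection inequality for mutual information, whose error per pixel does not grow with the resolution.

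## 1 Introduction

An invisible watermark has to be read from an edited image, by an extractor that has seen neither the original nor the edit. Learned methods manage this for a few hundred bits. Petrov et al. (2025) argue that far more is possible. They count the integer images in a PSNR ball, apply a singular-value heuristic for one known transformation, and then subtract a small term for the unknown cover. They also set the goal of a theory that covers rotations, crops, and affine and non-rigid warps.

Their calculation treats the two unknowns separately. Doing so assumes that an embedder can cancel the cover's interference without knowing which part of the image will survive. The question to settle is:

> **How many bits survive when the cover and the transformation are both unknown?**

We answer it for large single-channel images, to first order in the bit depth $k$. An attack is an arbitrarily faint blur, followed by a local linear transformation, a crop and rounding. A PSNR of $\tau$ dB lets the embedder use $b\approx k-\tau/6.02$ bit planes. Our findings are:

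i. **One formula gives the capacity** for every local family with few parameters and rank density $\beta$ (Theorem 1). For a fixed cover it is $\alpha\beta b$ bits per pixel, which confirms the leading term of the singular-value heuristic. For a scheme that must work on all covers it is only $\alpha(\beta k-\tau/6.02)_+$. Overwriting the low bit planes with a random code is first-order optimal in both cases.

ii. **A projection inequality explains the loss** (Theorem 2). After a suitable faint blur, a fraction $\mu$ of the local dimensions at full precision carries, to first order, at least as much information as the whole image at a fraction $\mu$ of the bit depth. This holds for every image distribution, so no embedder can keep the cover out of the output.

iii. **The rank density is explicit for standard geometric edits** (Theorem 3). For whole-degree rotations, all translations, and finitely many rational scale factors with minimum $\lambda\le1$, it is $\lambda^2-(\sqrt2\lambda-1)_+^2$. This holds for bilinear and for nearest-neighbour interpolation.

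In this model, and to first order,

> **each unknown is harmless alone. Together they cost $\alpha(1-\beta)$ bits per pixel for every bit plane by which the cover's texture exceeds the watermark, until nothing is left.**

## 2 Related work

**Geometric capacity estimates.** We use the model of Petrov et al. (2025): integer images, a PSNR constraint, and a linear map followed by rounding. Their robustness bounds concern a gray cover and one known map. They show that their main estimate is neither an upper nor a lower bound, and they add a much smaller conservative lower bound.

**Coding against a known cover.** For a known channel, the cost of a cover known only to the embedder is given by Gel'fand and Pinsker (1980). It vanishes in Gaussian models (Costa, 1983; Cohen and Lapidoth, 2002). Our scheme is low-bit modulation, the simplest form of quantization index modulation (Chen and Wornell, 2001). Its extractor searches a subexponential set of attacks, as in Merhav (2005). The main contribution here is the converse.

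**Unknown channels.** Uncertainty about the channel is known to hurt dirty-paper coding (Khisti et al., 2007; Kao and Sabharwal, 2013; Rini and Shamai, 2014). Davoodi and Jafar (2016) prove a related collapse for broadcast channels. These works study repeated uses of a channel of fixed dimension. A rotation of an image couples neighbouring pixels in an aperiodic pattern, so it does not split into such uses.

**Projection theorems.** Sharp projection and incidence estimates are known for well-spaced tubes in low dimensions (Guth et al., 2019) and for spread-out families of subspaces (Cohen et al., 2026). Bénard and He (2024) study covering numbers by anisotropic boxes. Those results fix the ambient dimension. Here it grows while the number of unknown blur parameters stays bounded.

Our proof deforms an anisotropic observation into an isotropic one, in the spirit of non-divergence estimates for lattices (Kleinbock and Margulis, 1998; Eskin et al., 1998). It uses operator scaling (Gurvits, 2004; Garg et al., 2018) and the Hessian of mutual information (Payaró and Palomar, 2009).

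## 3 Bounds on watermarking capacity

We set up the model in Section 3.1 and state the formula in Section 3.2. Sections 3.3 and 3.4 prove the lower and upper bounds.

### 3.1 Images, covers and attacks

**Images.** The pixel set $\Omega\subset\mathbb Z^2$ is an $N\times N$ square, with $N$ a power of two and $n=N^2$. The images are $\mathcal I=\{0,\dots,\rho\}^\Omega$, where $\rho=2^k-1$. A PSNR of at least $\tau$ means
$$\|\tilde x-x\|_2\le\rho\,2^{b-k}\sqrt n,\qquad b=k-\frac{\tau}{20\log_{10}2}.$$
We assume $0\le b\le k$. Note that $2^b-1\le\rho2^{b-k}\le2^b$.

**Covers.** A cover set of *texture depth* $u\in\{0,\dots,k\}$ is a nonempty union of at most $2^n$ boxes $g+\{0,\dots,2^u-1\}^\Omega\subset\mathcal I$. One may think of $g$ as the output of a neural codec and of the box as the residual it discards. A fixed gray cover has $u=0$, and so does the codebook model of Petrov et al. The set of all images has $u=k$. Throughout,
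$$v=\max(u,b).$$

**Blur.** Let $T_z$ be the cyclic shift of $\Omega$ by $z\in\mathbb Z^2$, and let $|z|=|z_1|+|z_2|$. Fix $0<\eta\le1/2$, as small as desired. A *blur* is a matrix $B=\sum_zh_zT_z$ with
$$h_z\ge0,\qquad\sum_zh_z=1,\qquad\sum_{z\ne0}2^{|z|}h_z\le\eta.$$
Thus $\|B\|\le1$ and $\|B^{-1}\|\le2$. Matrix norms are operator norms unless marked otherwise.

**Crops.** Fix $0<\alpha\le1$. A *window* is a set $W\subset\Omega$ of at least $\alpha n$ pixels that consists of the integer points of a convex set. For a matrix $M$ with columns indexed by pixels, $M_W$ denotes the rows supported in $W$.

**Transformations.** For a power of two $\ell\ge2$, cut $\Omega$ into $\ell\times\ell$ *tiles* and put $d=\ell^2$. Let $\operatorname{rank}_\delta M$ be the number of singular values of $M$ above $\delta$. Deleting rows cannot increase singular values, so
$$\sum_{\text{tiles }S}\operatorname{rank}_\delta M_S\le\operatorname{rank}_\delta M.\tag{1}$$
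We consider families $\mathcal F_n$ of matrices with three properties.

- **(F1) Locality.** For a constant $w$, each matrix has at most $wn$ rows and entries of absolute value at most $w$. Each row is supported in a $w\times w$ square, and each column has at most $w$ nonzero entries.
- **(F2) Few parameters.** For every $\delta>0$, the pairs $(M,W)$ fall into $2^{o(n)}$ classes. Within a class the window is the same, and the matrices $M_W$ have the same shape and differ entrywise by at most $\delta$.
- **(F3) Rank density $\beta$.** For every $\varepsilon>0$ and all sufficiently large $\ell$, there is $\delta>0$ such that $\operatorname{rank}_\delta M_S\ge(\beta-\varepsilon)d$ for all large $n$, all $M\in\mathcal F_n$ and all tiles $S$. Conversely, $\min_{M\in\mathcal F_n}\operatorname{rank}_\delta M\le(\beta+o(1))n$ for every fixed $\delta>0$.

Section 4 checks these properties for geometric edits and shows that (F3) is automatic for shift-invariant families.

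**Capacity.** An *attack* maps $\tilde x$ to $\mathsf Q[M_WB\tilde x]$. Here $M\in\mathcal F_n$, $W$ is a window, $B$ is a blur, and $\mathsf Q$ rounds each entry to the nearest integer.

The embedder and extractor share a random key. The embedder sees the cover and the message, and it must always meet the PSNR constraint. The extractor sees only the attacked image. For every cover and message, with probability at least $1-1/n$ over the key, extraction must succeed under all attacks simultaneously. The capacity is $\log_2$ of the largest possible number of messages.

### 3.2 The capacity formula

> **Theorem 1.** Let the family satisfy (F1)–(F3), and let $\varepsilon>0$. There is a constant $C$, depending only on the family, $\eta$ and $\varepsilon$, with the following property. For all $k,u,b,\alpha$, all sufficiently large $n$, and every cover set of texture depth $u$,
> $$\left|\frac{\texttt{capacity}}{n}-\alpha\,\big[\,b-(1-\beta)v\,\big]_+\right|\le\varepsilon v+C.$$

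The error is therefore $o(k)$ bits per pixel when $n\to\infty$ and then $k\to\infty$.

For $u\le b$ the main term is $\alpha\beta b$. For $u>b$ the bracket equals $\beta u-(u-b)$. This is the information that survives the transformation, minus the information about the cover that the PSNR constraint forces the embedder to keep.

### 3.3 Overwriting the low bit planes

In this subsection $C$ depends on the family and $\varepsilon$, and $n$ is large. We first count the images that can explain a given output.

**Lemma 1.** *Fix an attack $(M,W,B)$, an image $g$, a real vector $y$, and $a\in[0,k]$. The images $x'$ with*
$$\|x'-g\|_\infty\le2^{a+1},\qquad\|M_WBx'-y\|_\infty\le3$$
*have at most $2^{(1-\beta)a|W|+n(\varepsilon a+C)}$ distinct restrictions to $W$.*

*Proof.* Let $B^W$ be the principal submatrix of $B$ on $W$, and put $\zeta=B^W(x'-g)|_W$. Then $\|\zeta\|_\infty\le2^{a+1}$. Each row of $B^W-I$ has $\ell_1$ norm at most $1/2$. Hence $\mathsf Q[\zeta]$ determines $x'|_W$ to within 2 in each pixel, which leaves at most $5^n$ choices. It remains to count the values of $\mathsf Q[\zeta]$.

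Take $\ell$ and $\delta$ from (F3). Call a tile *deep* if its distance from $\mathbb Z^2\setminus W$ exceeds $k$. By convexity, the deep tiles cover all but $o(n)$ pixels of $W$. The other pixels contribute $2^{o(n)}$ choices.

On a deep tile $S$, the vectors $\zeta$ and $B(x'-g)$ differ by at most $2^{a+1}\eta2^{-k}\le1$ in each pixel. So $M_S\mathsf Q[\zeta]$ is determined up to a bounded error. By (F3), $\mathsf Q[\zeta]|_S$ lies in a rotated box with at least $(\beta-\varepsilon)d$ sides of length $C$ and all other sides of length $C2^a$. Such a box has at most $C2^{(1-\beta+\varepsilon)ad}$ integer points. Multiplying over the deep tiles proves the lemma. ∎

> **Bound 1: Unknown cover and unknown attack (lower bound).**
> $$\texttt{capacity}\ge\alpha n\,[\,b-(1-\beta)v\,]_+-n(\varepsilon v+C).$$
> **Bound validity:** Under (F1)–(F3), for large $n$.

*Proof.* We may assume $b>(1-\beta)v$. The key assigns to each message an independent uniform word in $\{0,\dots,2^{\lfloor b\rfloor}-1\}^\Omega$. The embedder writes this word into the lowest $\lfloor b\rfloor$ bit planes. The result $\tilde x$ is a valid image and meets the PSNR constraint.

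Let $\mathcal X'$ be the set of images within $\ell_\infty$ distance $2^{v+1}$ of one of the box corners $g$. It contains every watermarked image. The extractor lists the messages whose word forms the low planes of some $x'\in\mathcal X'$ that some attack maps to the observed output. The true message is always listed, and the extractor succeeds if no other is.

The blur kernels form a totally bounded subset of $\ell_1(\mathbb Z^2)$. By (F1) and (F2), the attacks therefore fall into $2^{o(n)}$ classes within which the unrounded outputs differ by at most 1, on every image. Choose a representative of each class.

Suppose a wrong message is listed under some attack. Then there are two representatives $(M,W,B)$ and $(M',W',B')$, and an $x'\in\mathcal X'$ carrying that message's word, such that
$$\|M_WBx'-M'_{W'}B'\tilde x\|_\infty\le3.$$
The wrong message's word is independent of $\tilde x$. It matches a given restriction $x'|_W$ with probability $2^{-\lfloor b\rfloor|W|}$. Apply Lemma 1 with $a=v$, sum over the corners $g$ and the pairs of representatives, and use $|W|\ge\alpha n$. The probability that this message is ever listed is at most
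$$2^{-\alpha n(b-(1-\beta)v)+n(\varepsilon v+C)}.$$
A union bound over the messages finishes the proof. ∎

The same count shows that the cover costs nothing to first order when the attack is known.

> **Bound 2: Unknown cover, known attack (lower bound).**
> $$\texttt{capacity}\ge\alpha\beta bn-n(\varepsilon b+C).$$
> **Bound validity:** Under (F1) and (F3), for large $n$ and any cover set, when a single attack is fixed in advance.

*Proof.* Vary the lowest $\lfloor b\rfloor$ planes of the cover $x$ inside $W$. By Lemma 1 with $g=x$ and $a=b$, this produces at least $2^{\alpha\beta bn-n(\varepsilon b+C)}$ different outputs. Let the key label every possible output with an independent uniform message. If there are $\ln n$ times fewer messages than this number, the embedder can reach an output with the desired label with probability at least $1-1/n$. ∎

### 3.4 No scheme does better

From now on $Z$ and $Z'$ are standard Gaussian vectors, independent of everything else. We write $P_R$ for the orthogonal projection onto a subspace $R$. The following inequality is proved in Appendix A.

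> **Theorem 2 (Projection inequality).** Fix $\ell$, an integer $0<r<d$, and $\varepsilon>0$, and put $\mu=r/d$. There is $C=C(\ell,\eta,\varepsilon)$ such that the following holds for $N\ge C$. Choose any $r$-dimensional subspace $R_S\subset\mathbb R^S$ for each tile, and let $R=\bigoplus_SR_S$. Let $X\in\mathbb R^\Omega$ be a finitely valued random vector with $\mathbb E\|X\|^2\le4n$, and let $U$ be any random variable. Then for every $v\ge0$ there is a blur $B$ with
> $$I(X;\,2^vP_RBX+Z\mid U)\ \ge\ I(X;\,2^{\mu v}X+Z\mid U)-n(\varepsilon v+C).$$

We also use two standard consequences of the Gaussian maximum-entropy bound, stated in bits for $a\ge0$.

- **(E1)** If $\mathbb E\|X\|^2\le4n$, and $D$ has rank at most $p$ and norm at most $2^a$, then $I(X;DX+Z)\le pa+3n$. The same holds conditionally on $U$.
- **(E2)** Suppose an integer vector with $p=O(n)$ entries can be estimated from some data with total mean squared error $O(4^an)$. Then its entropy given the data is at most $pa+O(n)$.

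> **Bound 3: Unknown cover and unknown blur (upper bound).** Let $0<\delta\le2^{-v}$ and $r_S=\operatorname{rank}_\delta M_S$. Then
> $$\texttt{capacity}\le\sum_{\text{tiles }S}\big[\,r_Sv-d(v-b)\,\big]_++O(nv/\ell)+n(\varepsilon v+C).$$
> **Bound validity:** For any single matrix $M$ satisfying (F1), the attacks $\mathsf Q[MB\,\cdot\,]$ with $B$ ranging over all blurs, and large $n$. The implied constant depends on $w$, and $C$ depends on $w,\ell,\eta,\varepsilon$.

*Proof.* Let the cover $x$ be uniform in one box, with corner $g$. Let the message be uniform and independent of $x$, and let $U$ be the pair (message, key). Put $X=2^{-v}(\tilde x-g)$, so that $\|X\|\le2\sqrt n$.

Choose $0<r<d$ so that $\mu=r/d$ satisfies
$$|\mu v-(v-b)|\le v/d.\tag{2}$$
Let $R_S$ be spanned by the first $r$ right singular vectors of $M_S$. Let $R'_S$ be spanned by the remaining ones whose singular values exceed $\delta$. Put $R'=\bigoplus_SR'_S$. Take the blur $B$ from Theorem 2 and define
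$$Y=\mathsf Q[MB\tilde x],\qquad Y_1=2^vP_RBX+Z,\qquad Y_2=2^vP_{R'}BX+Z'.$$
Fano's inequality and the chain rule give
$$(1-1/n)\,\texttt{capacity}-1\le I(U;Y)\le I(U;Y_1)+I(X;Y_2)+H(Y\mid Y_1,Y_2).\tag{3}$$

*First term.* We claim that
$$I(X;2^{\mu v}X+Z\mid U)\ge n(v-b-v/d)-O(n).\tag{4}$$
This is trivial if $v=b$. Otherwise $v=u$, and $x$ has $nv$ bits of entropy given $U$. The observation in (4) determines $\tilde x+2^{v-\mu v}Z$. By the PSNR constraint and (2), this estimates $x$ with total mean squared error $O(4^{b+v/d}n)$. Now (E2) and data processing give (4).

We have $I(U;Y_1)=I(X;Y_1)-I(X;Y_1\mid U)$, and $I(X;Y_1)\le\mu nv+3n$ by (E1). Theorem 2, (2) and (4) therefore give
$$I(U;Y_1)\le2nv/d+n(\varepsilon v+C).$$

*Second term.* By (E1) and (2),
$$I(X;Y_2)\le v\sum_S(r_S-r)_++3n\le\sum_S[\,r_Sv-d(v-b)\,]_++nv/d+3n.$$

*Third term.* Estimate the rows supported in a tile $S$ by $M_S(Bg+P_RY_1+P_{R'}Y_2)$. The error comes from rounding, from the Gaussian noise, and from singular values at most $\delta$. Since $\delta2^v\|X\|\le2\sqrt n$, its total mean square is $O(n)$. By (E2), these rows contribute $O(n)$ bits.

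There are $O(n/\ell)$ other rows. The vector $MBg$ estimates them with total squared error $O(4^vn)$, so they contribute $O(nv/\ell)+O(n)$ bits.

Substitute the three estimates into (3). The factor $1-1/n$ changes the result by $o(n)$. ∎

*Proof of Theorem 1.* The lower bound is Bound 1. For the upper bound, take $\ell\ge1/\varepsilon$ and $\delta$ as in (F3), and decrease $\delta$ so that $\delta\le2^{-k}$. For large $n$, choose $M\in\mathcal F_n$ with $\operatorname{rank}_\delta M\le(\beta+\varepsilon)n$.

The excesses $e_S=r_S-(\beta-\varepsilon)d$ are nonnegative. By (1), they sum to at most $2\varepsilon n$. Moreover,
$$[\,r_Sv-d(v-b)\,]_+\le d\,[\,b-(1-\beta)v\,]_++e_Sv.$$
Let $W$ consist of the first $\lceil\alpha N/\ell\rceil$ rows of tiles, and apply Bound 3 to $M_W$. Tiles outside $W$ contribute zero, so
$$\texttt{capacity}\le(\alpha n+o(n))\,[\,b-(1-\beta)v\,]_++O(\varepsilon nv)+Cn.$$
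Rescaling $\varepsilon$ completes the proof. ∎

## 4 Rotation, rescaling and warps

A geometric transformation samples an interpolated image. The sample at $s\in\mathbb R^2$ has the value
$$\sum_p\varphi(p_1-s_1)\,\varphi(p_2-s_2)\,x_p,$$
where $\varphi=\mathbf 1_{(-1/2,1/2]}$ for nearest-neighbour interpolation and $\varphi=(1-|\cdot|)_+$ for bilinear interpolation. We keep the rows supported in $\Omega$. Corners that a rotation moves off the canvas count as part of the crop.

### 4.1 Families that satisfy the assumptions

**Shift-invariant families have a rank density.** Suppose that $\mathcal F_n$ consists of the matrices $M_\Omega$, where $M$ ranges over a fixed family on $\mathbb Z^2$ that is closed under integer shifts. Put
$$\beta=\sup_{\ell,\delta}\ \min_M\ \ell^{-2}\operatorname{rank}_\delta M_{[0,\ell)^2}.$$
The first half of (F3) follows from (1), by cutting a large tile into smaller ones. The second half holds by the definition of $\beta$.

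**Affine maps.** Take any bounded set of linear parts with bounded inverses, together with all translations. This family is shift-invariant and satisfies (F1).

The sample positions are linear in six parameters. Counting the cells of a hyperplane arrangement shows that their positions relative to any fixed fine grid form only polynomially many patterns. There are $2^{O(N\log N)}$ windows, each with $O(N)$ rows near its boundary. This gives (F2). The three properties persist if each map is followed by a fixed blockwise linear map, such as the luminance part of the linearized JPEG of Petrov et al.

**Non-rigid warps.** With bilinear interpolation, one may add to such an affine family the warps that sample at $N\Phi(i/N)$, $i\in\mathbb Z^2$. The maps $\Phi$ must be uniformly bi-Lipschitz, with bounded $\Phi(0)$, bounded second derivatives, and Jacobians among the allowed linear parts.

Interpolating from a grid of spacing about $\sqrt N$ describes such a warp to any fixed accuracy with $O(N\log N)$ bits. This gives (F2). On a tile, the samples are within $O(\ell^2/N)$ of those of an allowed affine map. Apart from $O(\ell)$ boundary rows, the two tile matrices thus differ by $o(1)$. Hence (F3) holds with the same $\beta$, and the warps cost nothing further to first order.

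### 4.2 The rank density of rotation and rescaling

> **Theorem 3.** Consider all rotations by a whole number of degrees, all translations, and a finite set of positive rational scale factors with minimum $\lambda\le1$. With nearest-neighbour or bilinear interpolation, this family has rank density
> $$\beta=\lambda^2-(\sqrt2\lambda-1)_+^2.$$

*Proof.* At angle $\gamma$ and scale $\lambda$, the samples form a translate of $\Lambda=\lambda^{-1}e^{i\gamma}\mathbb Z[i]$.

*Upper bound.* At $45^\circ$ the lattice is
$$(\sqrt2\lambda)^{-1}\{(j_1,j_2):j_1\equiv j_2\bmod2\}.$$
This is the union of two product grids, one with even indices and one with odd indices.

Let $A_0,A_1\subset\mathbb R^N$ be spanned by the one-dimensional interpolation rows with even and odd index, respectively. Enlarge them to a common dimension $p=\lambda N/\sqrt2+O(1)$. The row space of $M$ lies in $A_0\otimes A_0+A_1\otimes A_1$. Both summands contain $(A_0\cap A_1)\otimes(A_0\cap A_1)$, and $\dim(A_0\cap A_1)\ge2p-N$. Hence
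$$\operatorname{rank}M\le2p^2-(2p-N)_+^2=\beta n+O(N).$$

*Lower bound.* In raster order, the last nonzero entry of the row for $s$ is at the pixel $p$ with $s\in p+\square$. Here $\square$ is a fixed half-open unit square. Rows with different last pixels are linearly independent. So the rank on a tile is at least the number of its cells $p+\square$ that contain a sample, minus $O(\ell)$.

The expression for $\beta$ increases on $(0,1]$. It therefore suffices to treat each scale $\lambda\le1$ on its own, and then the scales above 1. If $\gamma$ is a multiple of $90^\circ$, the occupied cells have density $\lambda^2\ge\beta$, uniformly in the translation.

Otherwise the root of unity $e^{i\gamma}$ is not in $\mathbb Q(i)$. The dual lattice $\lambda e^{i\gamma}\mathbb Z[i]$ then meets $\mathbb Z[i]$ only at zero. By Weyl's criterion, large tiles equidistribute in $\mathbb R^2/\Lambda$, uniformly in the translation.

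After rescaling, the density of occupied cells is the area covered by an axis-parallel square of side $\lambda$ in the torus $\mathbb C/e^{i\gamma}\mathbb Z[i]$. We may take $0<\gamma<90^\circ$. The square overlaps only its translates by the four unit lattice vectors. So this area is at least
$$\lambda^2-2(\lambda-\cos\gamma)_+(\lambda-\sin\gamma)_+.\tag{5}$$
The subtracted term vanishes unless $\lambda>1/\sqrt2$. When it is nonzero, it equals
$$(\cos\gamma+\sin\gamma-\lambda)^2+\lambda^2-1\le(\sqrt2\lambda-1)^2.$$
For a scale above 1, the density is 1 in the axis-parallel case. In the other case the covered area is at least its value at scale 1.

Every large tile thus has rank at least $(\beta-\varepsilon)d$, using only rows away from its boundary. It remains to find a uniform $\delta$. For nearest-neighbour interpolation, all nonzero singular values are at least 1. For bilinear interpolation, the chosen rows vary continuously with the translation, so they stay uniformly independent near any given translation. Compactness of $\mathbb R^2/\Lambda$, for finitely many $\Lambda$, gives $\delta$. ∎

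At $\lambda=1$, expression (5) is $1-(\cos\gamma+\sin\gamma-1)^2$. This is the known rate of injectivity of a rounded planar rotation (Vladimirov, 2015; Guihéneuf, 2015). Petrov et al. meet it in an example with two pixel values. The tensor-product obstruction above shows that its minimum also governs the bilinear rotation of a whole image.

Combining Theorems 1 and 3 gives the following first-order capacities, in bits per retained pixel. Each row includes whole-degree rotations, translations and faint blur.

| Smallest scale | Fixed cover | All covers |
|---|---|---|
| 100% | $0.828\,(k-\tau/6.02)$ | $(0.828\,k-\tau/6.02)_+$ |
| 80% | $0.623\,(k-\tau/6.02)$ | $(0.623\,k-\tau/6.02)_+$ |
| 50% | $0.25\,(k-\tau/6.02)$ | $(0.25\,k-\tau/6.02)_+$ |

## 5 Discussion

**When does the data distribution matter?** The number of perceptually distinct covers has no first-order effect, as Petrov et al. argue: Theorem 1 is the same for one box and for $2^n$ boxes. What matters is the residual around each of them. Once it exceeds the watermark amplitude, it enters the leading term.

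**What should a good method look like?** Two of the sanity checks proposed by Petrov et al. hold to first order. Capacity is proportional to the number of pixels, and to the area kept by a crop. Its dependence on PSNR is only piecewise linear. Each further 6.02 dB costs $\alpha\beta$ bits per pixel while $b\ge u$, and $\alpha$ bits per pixel after that, until the leading term reaches zero.

**Why include a blur?** Without it, no formula in terms of $\beta$ alone can hold in this form. Nearest-neighbour resampling only copies pixels, so the low planes arrive intact. The embedder of Bound 1 then achieves $\alpha\beta b$ to first order on all covers. Theorem 1 shows that an arbitrarily faint unknown blur removes every advantage of this kind.

**Limitations.** We have not determined the capacity without blur. Our blurs may be asymmetric, and the proof uses wider kernels as $\varepsilon$ decreases. They are faint relative to the cover, but not necessarily relative to the watermark.

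The constant $C$ is large, and the theorem takes $n$ large first. It therefore gives no useful number for 8-bit images at 42 dB, and it does not explain the performance of current networks. The upper bound uses covers with noise-like texture, and the extractor in Bound 1 takes exponential time. We treat one colour channel and do not clip the output. Clipping cannot invalidate the upper bound, and it never occurs for the interpolations in Theorem 3.

## Appendix A: Proof of Theorem 2

Let $K=R^\perp$ and $c=\mu/(1-\mu)$. We start by observing $R$ precisely and $K$ coarsely. We then lower the first precision and raise the second until they meet. The aim is to show that, averaged over blurs, this gains almost no information.

Information is measured in nats in this appendix. Implied constants depend only on $\ell$, while $C$ may also depend on $\varepsilon$ and $\eta$. It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$. We may assume that $1/\varepsilon$ is an integer at least $d$.

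### A.1 Derivatives of mutual information

Write $G(D)=I(X;DX+Z\mid U)$. This depends only on $D^\top D$, and it is monotone and subadditive in that matrix.

For invertible $D$, let $V=\operatorname{Cov}(DX\mid DX+Z,U)$. Using the observation itself as an estimator shows that $0\preceq\mathbb EV\preceq I$. We use the gradient formula of Palomar and Verdú (2006) and the Hessian formula of Payaró and Palomar (2009, Theorem 4), applied conditionally on $U$. For any matrix $J$, they state that
$$\frac{d}{da}G(e^{aJ}D)\Big|_{a=0}=\mathbb E\operatorname{tr}(JV),\tag{6}$$
$$q(J):=\frac{d^2}{da^2}G(e^{aJ}D)\Big|_{a=0}=\mathbb E\operatorname{tr}\big[(J+J^\top)JV\big]-\tfrac12\,\mathbb E\operatorname{tr}\big[((J+J^\top)V)^2\big].\tag{7}$$
In particular, $G(aD)\le G(D)+n\ln a$ for $a\ge1$. Also, $q$ is a quadratic form, and for $\|J\|,\|J'\|\le2$,
$$|q(J)-q(J')|\le O(\|J-J'\|)\,(n+\mathbb E\operatorname{tr}V^2).\tag{8}$$

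### A.2 Almost triangular bases

**Lemma 2.** *There is an integer $L$ with $1/\varepsilon\le L\le C$ such that the following holds for all but a fraction $\varepsilon$ of the tiles. The space $R_S$ has an orthonormal basis $(\psi_p)$, indexed by $r$ pivot pixels of $S$, with*
$$\psi_p(p)>2^{-\varepsilon L},\qquad|\psi_p(p')|\le2^{-L}\quad\text{for all }p'\text{ after }p\text{ in raster order}.$$

*Proof.* Let $e_p$ be the coordinate vector of pixel $p$. For each tile, consider the numbers $\|P_Ye_p\|$, where $Y$ is obtained from $R_S$ by requiring some coordinates to vanish. There are at most $d2^d$ of them.

The intervals $(2^{-L},2^{-\varepsilon L}]$ with $L=\varepsilon^{-j}$, $1\le j\le d2^d/\varepsilon$, are disjoint. So one of them contains such a number for at most a fraction $\varepsilon$ of the tiles. Fix this $L$ and any other tile.

Start with $Y=R_S$ and scan the pixels from last to first. If $\|P_Ye_p\|>2^{-\varepsilon L}$, put $\psi_p=P_Ye_p/\|P_Ye_p\|$ and replace $Y$ by $Y\cap e_p^\perp=Y\cap\psi_p^\perp$. Otherwise, leave $Y$ unchanged. After either step, every unit vector of $Y$ has $p$-th entry at most $2^{-L}$ in absolute value. At the end $Y=0$, since $d4^{-L}<1$. ∎

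On the exceptional tiles, replace $R_S$ by a coordinate subspace. These tiles have at most $\varepsilon n$ pixels. By subadditivity and (E1), the replacement changes $G(2^vP_RB)$ by at most $O(\varepsilon nv+n)$, for every blur $B$. We may therefore assume that every tile has a basis as in Lemma 2. We also assume $N\ge L$.

### A.3 Shifts carry the hidden directions into the visible ones

Extend operators on $K$ by zero on $R$. For such an operator $\Gamma$, define an operator on $R$ by
$$\mathcal T\Gamma=\sum_{0<|z|\le2L}2^{-|z|}P_RT_z\Gamma T_z^\top P_R.$$

**Lemma 3.** *If $0\preceq\Gamma\preceq2^LI$ on $K$, then*
$$\ln\det(I+\mathcal T\Gamma)\ge c\ln\det(I+\Gamma)-O(\varepsilon Ln).$$

*Proof.* Put
$$\Sigma=I+\sum_{z\in\mathbb Z^2}2^{-|z|}T_z\Gamma T_z^\top.$$
The weights sum to 9, so $I\preceq\Sigma\preceq10\cdot2^LI$. By the triangle inequality, $T_z^\top\Sigma T_z\preceq2^{|z|}\Sigma$.

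Let $\xi$ be a centred Gaussian image with covariance $\Sigma$. Let $\sigma_p^2$ be the variance of $\xi_p$ given all earlier pixels in raster order. Then
$$1\le\sigma_p^2\le10\cdot2^L,\qquad\ln\det\Sigma=\sum_p\ln\sigma_p^2.$$

Suppose that $z$ has nonnegative coordinates and that $p,p+z\in\Omega$. The cyclic shift by $z$ takes pixels before $p$ to pixels before $p+z$. Shifting the best linear predictor of $\xi_p$ therefore gives $\sigma_{p+z}^2\le2^{|z|}\sigma_p^2$.

Compare the $r$ pivots of each tile with all $d$ pixels of the tile one step down and one step to the right. These shifts have $|z|\le4\ell$. The first row and column of tiles are never compared against, and they contribute $O(NL)=O(n)$ to $\ln\det\Sigma$. Unused pivots contribute nonnegative terms. Hence
$$\sum_{\text{pivots }p}\ln\sigma_p^2\ge\mu\ln\det\Sigma-O(n).\tag{9}$$

Let $\Psi$ have the rows $\psi_p^\top$, so that $\Psi\Sigma\Psi^\top$ represents the block $\Sigma_{RR}$. Obtain $\Psi'$ by setting the entries after each pivot to zero. The matrices are block diagonal over the tiles, so $\|\Psi-\Psi'\|\le d2^{-L}$. The bounds on $\Sigma$ then give $\Psi'\Sigma\Psi'^\top\preceq O(1)\,\Psi\Sigma\Psi^\top$.

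Order the entries of $\Psi'\xi$ by their pivots. The entries before pivot $p$ depend only on pixels before $p$. So the conditional variance of entry $p$, given the earlier entries, is at least $4^{-\varepsilon L}\sigma_p^2$. With (9) and $\varepsilon L\ge1$, this gives
$$\ln\det\Sigma_{RR}\ge\mu\ln\det\Sigma-O(\varepsilon Ln).\tag{10}$$

The term $z=0$ shows that $\Sigma\succeq I+\Gamma$. Schur complements are monotone, so the Schur complement of $\Sigma_{RR}$ dominates $I+\Gamma$ on $K$. Thus
$$\ln\det\Sigma\ge\ln\det\Sigma_{RR}+\ln\det(I+\Gamma).$$
Substituting into (10) gives $\ln\det\Sigma_{RR}\ge c\ln\det(I+\Gamma)-O(\varepsilon Ln)$.

Finally, the terms of $\Sigma$ with $|z|>2L$ have total norm $O(1)$. Hence $\Sigma_{RR}\preceq O(1)(I+\mathcal T\Gamma)$, and the lemma follows. ∎

### A.4 Balancing the shifts

**Lemma 4.** *There are positive definite operators $A\preceq I$ on $R$ and $\Gamma$ on $K$, with eigenvalues in $[1/C,C]$, such that the maps*
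$$E_z=2^{-|z|/2}A^{1/2}P_RT_z\Gamma^{1/2}:K\to R,\qquad0<|z|\le2L,$$
*satisfy*
$$\sum_zE_zE_z^\top\preceq I,\qquad\sum_zE_z^\top E_z=c(I-\Delta),\qquad\Delta\succeq0,\quad\operatorname{tr}\Delta=O(\varepsilon n).$$

*Proof.* For $\nu\ge1$, minimize
$$\Theta_\nu(\Gamma)=\ln\det(I+\mathcal T\Gamma)-c\ln\det\Gamma+\frac c\nu\operatorname{tr}\Gamma$$
over positive definite $\Gamma$ on $K$. The first term is nonnegative. The rest tends to infinity when an eigenvalue of $\Gamma$ tends to zero or infinity. So a minimizer $\Gamma_\nu$ exists. Let $\phi(\nu)$ be the minimum value.

Put $A_\nu=(I+\mathcal T\Gamma_\nu)^{-1}$, and let $\mathcal T^*$ be the adjoint of $\mathcal T$. The first-order condition is
$$\mathcal T^*A_\nu+\frac c\nu I=c\,\Gamma_\nu^{-1}.\tag{11}$$
Since $0\preceq\mathcal T^*A_\nu\preceq9I$, it gives $(1+9/c)^{-1}I\preceq\Gamma_\nu\preceq\nu I$.

We have $\phi(1)\le\Theta_1(I)=O(n)$. Lemma 3 gives $\phi(2^L)\ge-O(\varepsilon Ln)$. Also,
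$$\phi(2\nu)\le\Theta_{2\nu}(\Gamma_\nu)=\phi(\nu)-\frac{c}{2\nu}\operatorname{tr}\Gamma_\nu.$$
Summing over $\nu=1,2,4,\dots,2^{L-1}$ shows that one of these values has $\operatorname{tr}\Gamma_\nu/\nu=O(\varepsilon n)$.

For this $\nu$, take $\Gamma=\Gamma_\nu$, $A=A_\nu$ and $\Delta=\Gamma/\nu$. Then $\sum_zE_zE_z^\top=I-A$. Multiplying (11) on both sides by $\Gamma^{1/2}$ gives the other identity. ∎

### A.5 Moving precision from $R$ to $K$

Let $\theta_z$, for $0<|z|\le2L$, be independent and uniform on $[0,\theta_0]$. Put
$$B_\theta=\exp\sum_z\theta_z(T_z-I).$$
Its kernel is a compound Poisson distribution, with
$$\sum_{z\ne0}2^{|z|}h_z\le\exp\Big(\sum_z2^{|z|}\theta_z\Big)-1.$$
So we can choose $\theta_0\ge1/C$ such that $B_\theta$ is always a blur. Define
$$D_{s,t}=e^sA^{1/2}\oplus e^t\Gamma^{-1/2}\quad\text{on }R\oplus K,\qquad f(s,t)=\mathbb E_\theta\,G(D_{s,t}B_\theta).$$
From now on $V$ and $q$ refer to $D=D_{s,t}B_\theta$, and all expectations, including those in $q$, also average over $\theta$. By (6),
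$$f_s=\mathbb E\operatorname{tr}V_{RR}\in[0,n],\qquad f_t=\mathbb E\operatorname{tr}V_{KK}\in[0,n].$$

Let $F=I_R\oplus\sqrt c\,I_K$ and $\partial=\partial_s+\sqrt c\,\partial_t$. Writing $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, put
$$\Xi=\mathbb E\operatorname{tr}\big[(FV)^2\big]=\mathbb E\Big[\|V_{RR}\|_{\mathrm F}^2+2\sqrt c\,\|V_{KR}\|_{\mathrm F}^2+c\,\|V_{KK}\|_{\mathrm F}^2\Big].$$
Formula (7) with $J=F$ gives
$$\Xi=f_s+cf_t-\tfrac12\partial^2f.\tag{12}$$

**Step 1: averaging over the blur makes $\sum_zq(E_z)$ small.** Suppose $s\ge t$, and let $J_z=D_{s,t}(T_z-I)D_{s,t}^{-1}$. The shifts commute, so increasing $\theta_z$ by $a$ multiplies $D_{s,t}B_\theta$ on the left by $e^{aJ_z}$.

Thus $q(J_z)$ is the average of a second derivative over $[0,\theta_0]$. It equals a difference of first derivatives divided by $\theta_0$. By (6),
$$|q(J_z)|\le2n\|J_z\|/\theta_0\le Cne^{s-t}.$$
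The block of $J_z$ that maps $K$ to $R$ is $2^{|z|/2}e^{s-t}E_z$. Its other blocks have norm at most $C$. Therefore $J'_z=2^{-|z|/2}e^{t-s}J_z$ satisfies
$$\|J'_z-E_z\|\le Ce^{t-s},\qquad|q(J'_z)|\le Cne^{t-s}.$$
There are at most $C$ values of $z$, and $\|E_z\|\le1$. Also $\mathbb E\operatorname{tr}V^2=O(\Xi)$. By (8), once $s-t\ge C$,
$$\sum_zq(E_z)\le\varepsilon(n+\Xi).\tag{13}$$

**Step 2: a lower bound for the same sum.** As an operator on $R\oplus K$, each $E_z$ has square zero. So (7) becomes
$$q(E_z)=\mathbb E\Big[\operatorname{tr}(E_z^\top E_zV_{KK})-\operatorname{tr}(E_zV_{KK}E_z^\top V_{RR})-\operatorname{tr}\big[(E_zV_{KR})^2\big]\Big].$$
By Lemma 4 and $\mathbb EV\preceq I$, the first terms sum to at least $cf_t-O(\varepsilon n)$. For the second terms, Cauchy–Schwarz and Lemma 4 give
$$\sum_z\langle E_zV_{KK},\,V_{RR}E_z\rangle\le\sqrt c\,\|V_{KK}\|_{\mathrm F}\|V_{RR}\|_{\mathrm F}.$$
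Each third term is at most both $\|E_zV_{KR}\|_{\mathrm F}^2$ and $\|V_{KR}E_z\|_{\mathrm F}^2$. So the third terms sum to at most
$$\min(c,1)\,\|V_{KR}\|_{\mathrm F}^2\le\sqrt c\,\|V_{KR}\|_{\mathrm F}^2.$$
By the inequality of arithmetic and geometric means, the last two bounds together have expectation at most $\Xi/2$. Hence
$$\sum_zq(E_z)\ge cf_t-\Xi/2-O(\varepsilon n).\tag{14}$$

**Step 3: a differential inequality.** Inequalities (13) and (14) give $cf_t\le(\tfrac12+\varepsilon)\Xi+O(\varepsilon n)$. Substitute (12) and use $0\le f_s,f_t\le n$. For $s-t\ge C$,
$$cf_t-f_s+(\tfrac12+\varepsilon)\,\partial^2f\le O(\varepsilon n).\tag{15}$$
To remove the second derivative, average in its direction:
$$\bar f(s,t)=\varepsilon\int_0^{1/\varepsilon}f(s+a,\,t+\sqrt c\,a)\,da.$$
Since $|\partial f|=O(n)$, we have $|\partial^2\bar f|=O(\varepsilon n)$ and $|\bar f-f|\le Cn$. Averaging (15), with a larger $C$, gives
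$$c\bar f_t-\bar f_s\le O(\varepsilon n)\qquad\text{for }s-t\ge C.\tag{16}$$

**Step 4: integration.** Put $\kappa=v\ln2$ and follow the segment
$$(s,t)=(\kappa-(1-\mu)a,\ \mu a),\qquad0\le a\le\kappa.$$
Along it $s-t=\kappa-a$, and the derivative of $\bar f$ is $(1-\mu)(c\bar f_t-\bar f_s)$. By (16), this is at most $O(\varepsilon n)$, except on a final piece of length at most $C$. On that piece it is at most $n$. Therefore
$$f(\mu\kappa,\mu\kappa)\le f(\kappa,0)+O(\varepsilon nv)+Cn.\tag{17}$$

The operators $A$, $\Gamma$, $B_\theta$ and their inverses have norm at most $C$. By monotonicity and the scaling bound in Section A.1,
$$f(\mu\kappa,\mu\kappa)\ge G(2^{\mu v}I)-Cn.$$
Also $D_{\kappa,0}^\top D_{\kappa,0}\preceq4^vP_R+CI$. By subadditivity and (E1),
$$f(\kappa,0)\le\mathbb E_\theta\,G(2^vP_RB_\theta)+Cn.$$
With (17), these give
$$\mathbb E_\theta\,G(2^vP_RB_\theta)\ge G(2^{\mu v}I)-O(\varepsilon nv)-Cn.$$
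Some $\theta$ attains at least this average, and $B=B_\theta$ is the required blur. ∎
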